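# Maximin Shares up to a Small Fraction of One Good

Claude

*Autonomous unpublished manuscript*

**Abstract.** With additive valuations, round-robin gives every agent her maximin share minus the value of her best good. We ask whether this loss can be cut to an arbitrarily small fraction of one good when the number $n$ of agents is large. The multiplicative loss was recently shown to vanish as $n$ grows. We show that the additive loss has a threshold instead: with $m$ goods, its worst case tends to zero if and only if $m\le n^{1+o(1)}$.

On the positive side, for every constant $\varepsilon>0$ there is an $\alpha>0$ such that, for large $n$ and $m\le n^{1+\alpha}$, a polynomial time algorithm gives every agent her maximin share minus $\varepsilon$ times the value of her best good. On the negative side, for every $\alpha>0$ and all large $n$, we construct an instance with $m\le n^{1+\alpha}$ in which some agent must lose a constant fraction of her best good. The constant depends only on $\alpha$, and the instance has just two distinct valuations.

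## 1 Introduction

The maximin share of an agent, introduced by Budish (2011), is the largest value $\mu_i$ such that she can split the goods into $n$ bundles each worth at least $\mu_i$ to her. For every $n\ge3$ there are additive instances in which not all agents can receive their shares (Kurokawa et al., 2018), and the shortfall is almost always measured as a fraction of the share.

This measure says little when a share consists of many goods. Amanatidis et al. (2017, Theorem 3.2) show that Greedy Round-Robin gives agent $i$ at least $\mu_i-v_i^{\max}$, where $v_i^{\max}$ is the value of her best good. If her share is worth a hundred such goods, this is already a $0.99$-approximation. What remains to be understood is how much of that one good has to be lost.

The coefficient of $v_i^{\max}$ also bears on two other results of that paper. Their $1/2$-approximation is derived from the additive bound. And for values in $\{0,1,2\}$, where they obtain exact shares, any coefficient below $1/2$ amounts to exactness.

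Feige and Grinberg (2026b) and Lin et al. (2026) recently proved that the multiplicative loss tends to zero as $n$ grows. We ask whether the coefficient of $v_i^{\max}$ does too.

**Contribution:** Let $c(n,m)$ be the smallest coefficient that can always be achieved with $n$ additive agents and at most $m$ goods. We prove that, as $n\to\infty$,
$$c(n,m)\to0\quad\text{if and only if}\quad m\le n^{1+o(1)}.$$

In Section 4 we show that for every constant $\varepsilon>0$ there is an $\alpha>0$ such that, for large $n$ and any $m$, one can find in polynomial time an allocation with
$$v_i(A_i)\ \ge\ \mu_i-\varepsilon\max\left\{v_i^{\max},\ \frac{v_i(M)}{n^{1+\alpha}}\right\}\qquad\text{for all } i.$$
Here $M$ is the set of all goods. If $m\le n^{1+\alpha}$, the loss is at most $\varepsilon v_i^{\max}$.

This implies that $(1-\varepsilon)$-approximate allocations exist for large $n$, and it goes beyond what any worst-case approximation ratio can give. The best ratio is at most $1-\Omega(1/\log n)$ (Feige and Grinberg, 2026c). A ratio therefore bounds the loss by $\varepsilon v_i^{\max}$ only for shares worth $O(\log n)$ best goods, whereas our result covers shares worth polynomially many.

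In Section 5 we show that some restriction on $m$ is necessary. For every $\alpha>0$, the coefficient $c(n,n^{1+\alpha})$ is bounded away from zero for large $n$. In particular, with no restriction on $m$, the round-robin guarantee is optimal up to an absolute constant factor for every $n\ge3$. The constants in both theorems are very small, and we do not optimize them.

**Related Work:** Huang and Zhou (2025) give a $7/9$-approximation for all $n$, while no ratio above $20/21$ is possible for four agents (Ezra and Garbuz, 2026). For large $n$, the lower bound on the relative loss was improved from $n^{-4}$ (Feige et al., 2021) to $\Omega(1/\log^2n)$ (Ezra and Garbuz, 2026) and then to $\Omega(1/\log n)$ (Feige and Grinberg, 2026c). These three constructions have $O(n)$ goods.

The works closest to our algorithm are those of Feige and Grinberg (2026a,b) and Lin et al. (2026), and we use their general framework. Agents make requests subject to prefix constraints. Most bundles of a reference partition are exchanged for bundles of other agents. A group of agents resembling the reference agent absorbs what is left. Forbidding a few short intervals of goods is also an idea of Feige and Grinberg.

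Those works treat goods of nearly equal value as interchangeable. We cannot, because a bundle may contain $n^\alpha$ goods and the small differences add up. Our main additional tool is Lemma 4.3, which describes a near-maximin partition by a constant number of intervals without rounding the values.

Our negative result perturbs a common weight function whose exact partitions are rows and columns, as in Kurokawa et al. (2018) and Feige et al. (2021). As in Feige and Grinberg (2026c), one choice propagates through levels of growing size. Their levels double, so they need logarithmically many. Ours grow by a polynomial factor, so a constant number suffices.

## 2 Definitions and Notation

Let $N=[n]$ be the agents and $M=[m]$ the goods. Valuations are additive and nonnegative. We write $v_{ig}$ for the value of good $g$ to agent $i$, and $v_i^{\max}=\max_g v_{ig}$. Intervals such as $(a,b]$ consist of integers, and $a^+=\max\{a,0\}$. For $x\in\mathbb R^m$, let $x(I)=\sum_{g\in I}x_g$ and $v_i(x)=\sum_g v_{ig}x_g$.

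**Definition 2.1.** The *maximin share* of agent $i$ is $\mu_i=\max\min_j v_i(B_j)$, where the maximum is over partitions $(B_1,\dots,B_n)$ of $M$.

**Definition 2.2.** The *additive gap* $c(n,m)$ is the infimum of all $c\ge0$ such that every instance with $n$ agents and at most $m$ goods has an allocation $(A_1,\dots,A_n)$ with $v_i(A_i)\ge\mu_i-c\,v_i^{\max}$ for all $i$.

Round-robin gives each agent at least $v_i(M)/n-v_i^{\max}$. Hence $c(n,m)\le1$. Running it on $n$ copies of agent $i$ also shows that
$$\mu_i\le v_i(M)/n\le\mu_i+v_i^{\max}.\tag{1}$$

**Example 1.** Take $n$ identical agents, $n-1$ goods of value $1$, and $n$ goods of value $1/n$. Each share is $1$, but the last agent in round-robin receives $1/n$. So this algorithm can lose almost a whole good even when $m<2n$.

An instance is *ordered* if $v_{i1}\ge\dots\ge v_{im}$ for all $i$. Sorting each agent's values gives an ordered instance with the same shares.

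**Theorem 2.3 (Bouveret and Lemaître, 2016).** *An allocation of the sorted instance can be turned, in polynomial time, into an allocation of the original instance in which no agent has smaller value.*

## 3 Warmup: Four Rounding Tools

The first tool refines the round-robin analysis of Amanatidis et al. (2017), using the algorithm of Biswas and Barman (2018). Its error does not depend on the number of classes.

**Lemma 3.1.** *Suppose that $h$ agents share a set $U$ of goods divided into classes, where class $c$ has $ha_c$ goods for an integer $a_c$. Suppose also that each agent's values within a class differ by at most $\delta$. Then in polynomial time we can give each agent $i$ exactly $a_c$ goods of every class $c$, with total value at least $v_i(U)/h-\delta$.*

*Proof.* We allocate one class at a time and keep all envy at most $\delta$. Before each class, rotate the bundles along envy cycles until none remains, which preserves the bound. Order the agents so that $i$ precedes $j$ whenever $i$ envies $j$, and run round-robin on the class.

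If $i$ precedes $j$, her envy for $j$ does not grow. Otherwise she did not envy $j$, and she weakly prefers each of her picks to the next pick of $j$. Her new envy is then at most her value for the first pick of $j$ minus her value for her own last pick, which is at most $\delta$. At the end, averaging over $j$ gives the claim. ∎

The second tool allows several agents to ask for the same good; see, e.g., Lin et al. (2026, Lemma 2.4).

**Lemma 3.2.** *In an ordered instance, let $F_i:\{0,\dots,m\}\to\mathbb Z$ be nondecreasing with $F_i(0)=0$, and suppose that $\sum_iF_i(t)\le t$ for all $t$. Then in polynomial time we can find an allocation with*
$$v_i(A_i)\ge\sum_{t=1}^m(v_{it}-v_{i,t+1})F_i(t),\qquad\text{where } v_{i,m+1}=0.$$

*Proof.* Let agent $i$ ask for $F_i(t)-F_i(t-1)$ copies of good $t$. By summation by parts, the right-hand side is the value of these copies. Sort all copies by position. The $j$th has position at least $j$, so we can supply good $j$ in its place. ∎

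The third tool is the argument of Beck and Fiala (1981).

**Lemma 3.3.** *Suppose that each agent has a probability distribution on a list of options, and each option places at most $\kappa$ tokens on $[\ell]$, where $\ell\ge2$. In polynomial time we can choose one option per agent so that the number of tokens in every interval is within $O(\kappa\log^2\ell)$ of its expectation.*

*Proof.* Treat the probabilities as variables, and let $\lambda=\kappa(\lceil\log_2\ell\rceil+1)$. Suppose that $u>0$ variables are fractional. They belong to at most $u/2$ agents, and fewer than $u/2$ dyadic intervals contain more than $2\lambda$ of their tokens. We can therefore move these variables, preserving the totals of those agents and intervals, until one more becomes integral. Repeat this step.

The total of a dyadic interval changes only once it contains at most $2\lambda$ tokens of fractional variables. So it changes by at most $2\lambda$ overall. Every interval is a disjoint union of $O(\log\ell)$ dyadic ones. ∎

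The last tool plays the role of the block-matchings of Feige and Grinberg (2026b). It rests on the Steinitz lemma (Grinberg and Sevast'yanov, 1980): vectors in $[-\Gamma,\Gamma]^k$ with sum zero can be ordered so that all partial sums lie in $[-k\Gamma,k\Gamma]^k$.

**Lemma 3.4.** *For every $k$ there is an integer $C_k\ge1$ with the following property. Let $\Delta\ge2$, and take vectors in $\mathbb Z^k$ whose entries are at least $-\Delta$ and whose sum is at most $\Delta$ in each coordinate. Then we can delete at most $\Delta^{C_k}$ of them so that the remaining sum is nonpositive in each coordinate.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $E=(2\Delta)^{C_{k-1}}$ and $\Gamma=\Delta(E+1)$.

Suppose that some vector has an entry of at least $\Gamma$, and delete it. The sum is now at most $-\Delta E$ in that coordinate and at most $2\Delta$ in the others. By induction, at most $E$ further deletions repair the other coordinates, and the first stays nonpositive.

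Otherwise all entries lie in $[-\Gamma,\Gamma]$. Append positive and negative unit vectors to make the sum zero, using at most $k\Delta$ negative ones. Split the family into minimal zero-sum blocks. The partial sums of a minimal block are distinct, so the Steinitz lemma bounds its size by $(2k\Gamma+1)^k$. Delete every block that contains an appended negative vector. The surviving original vectors have nonpositive sum.

In both cases the number of deletions is at most a fixed power of $\Delta$. ∎

For constant $k$ and polynomially bounded entries, dynamic programming over the possible sums finds a smallest set of deletions in polynomial time.

## 4 A Polynomial Time Additive Approximation

**Theorem 4.1.** *For every constant $\varepsilon>0$ there are $\alpha>0$ and $n_0$ such that, for $n\ge n_0$ additive agents and any number of goods, Algorithm 1 finds in polynomial time an allocation with*
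$$v_i(A_i)\ge\mu_i-\varepsilon\max\left\{v_i^{\max},\ \frac{v_i(M)}{n^{1+\alpha}}\right\}\qquad\forall i\in N.$$

**Algorithm Outline:** Almost every agent requests a bundle from her own near-maximin partition, slightly weakened to create spare capacity. At most positions of the common order, this capacity covers all rounding errors. The remaining positions lie shortly after one of a constant number of *anchors*. We control the demand at the anchors by comparing it with one reference partition. We also keep the goods just after each anchor for a small set of agents whose requests do not conflict. The steps are collected in Algorithm 1 at the end of the section.

Fix an integer $d\ge1$ such that $\delta=1/(d+1)\le\varepsilon/11$, and set
$$K=(d+1)\lceil n^\alpha\rceil,\qquad\theta=1/K.$$
We choose $\alpha$ in Section 4.2. Constants in $O(\cdot)$ depend on $\varepsilon$ but not on $\alpha$. Inequalities are claimed for $n$ sufficiently large in terms of both.

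### 4.1 Preprocessing and Templates

Divide each nonzero valuation by $\max\{v_i^{\max},v_i(M)/(\delta Kn)\}$. Now
$$v_{ig}\le1,\qquad\mu_i\le v_i(M)/n\le\delta K,$$
and it suffices to give every agent $\mu_i-11\delta$. A good is *small* for $i$ if $v_{ig}\le\delta$, and *large* otherwise. Let $V_i$ be the total value of her small goods.

Sort the instance. If $m>2nK$, then for each $j\in[nK]$ merge the goods $j+nK,j+2nK,\dots$ into one. Each of these is worth at most the average of the $nK$ goods before it. So the merged good is worth at most $v_i(M)/(nK)\le\delta$ to every agent $i$. Sort again. By Theorem 2.3 we may work with the resulting ordered instance, which has $m\le2nK$.

We keep $\mu_i$ for the share before merging. Merging changed neither $V_i$ nor the values of the large goods. Hence the large goods of agent $i$ have a partition $B_1,\dots,B_n$ such that
$$v_i(B_j)+y_jV_i\ge\mu_i\ \text{ for all } j,\qquad\text{for some } y_j\ge0 \text{ with } \textstyle\sum_jy_j=1.\tag{2}$$

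For $0\le c\le d$, the *boundary* $e_{ic}$ is the number of goods worth more than $1-c\delta$ to $i$. Thus $e_{i0}=0$, and her large goods are $[s_i]$, where $s_i=e_{id}\le nK$. Her *classes* are $C_{ic}=(e_{i,c-1},e_{ic}]$ for $c\in[d]$. Values within a class differ by at most $\delta$. Finally, let
$$Y=\{0\}\cup\{(1-\theta)^j:0\le j\le K^2\}.$$

**Definition 4.2.** An *$f$-template* for agent $i$ consists of at most $f$ *kinds*. Each kind $\tau$ has a positive integer *multiplicity* $h_\tau$, a set $U_\tau$, a vector $a_\tau\in\mathbb Z_{\ge0}^d$, and a *rate* $y_\tau\in Y$, such that:

1. $\sum_\tau h_\tau=n$, the sets $U_\tau$ partition $[s_i]$, and each is a union of at most $f$ intervals;
2. $|U_\tau\cap C_{ic}|=h_\tau a_{\tau c}$ for all $c$, and $\sum_ca_{\tau c}\le K$;
3. $\sum_\tau h_\tau y_\tau\le1-2\theta$, and $y_\tau V_i\le K$.

The *value* of the template is $\min_\tau\big(v_i(U_\tau)/h_\tau+y_\tau V_i\big)$.

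**Lemma 4.3.** *There is a constant $f=f(d)$ such that every agent $i$ has an $f$-template of value at least $\mu_i-5\delta$. It can be found in polynomial time.*

*Proof.* There are only $n^{O(1)}$ templates, so it suffices to prove existence. We omit the index $i$.

*Step 1: few kinds.* Start from (2). While some $B_j$ has more than $K$ goods, move one of them to a set with fewer than $K$. The donor keeps value at least $\delta K\ge\mu$, so (2) still holds. The *count vector* of a set lists its number of goods in each class.

Let $Q=d+1$. As long as possible, remove $Q$ pairs $(B_j,y_j)$ whose count vectors are congruent modulo $Q$, and record their average. This is a fractional bundle with an integral count vector. Fewer than $Q^{d+1}$ pairs remain, and each becomes a kind of multiplicity one.

Next we use the parity argument of Eisenbrand and Shmonin (2006). While two recorded averages have different count vectors that are congruent modulo $2$, replace both by their mean. The counts stay integral and the sum of their squares decreases. So the process ends, with at most $2^d$ distinct count vectors. Make one kind for each, with multiplicity $Q$ times the number of averages that have it.

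We now have $p\le Q^{d+1}+2^d$ kinds. Add up the bundles of each kind, counting every recorded average $Q$ times, and average their $y$-values. This gives a fractional partition $(x_\tau)$ of $[s]$ with
$$x_\tau(C_c)=h_\tau a_{\tau c},\qquad\textstyle\sum_ca_{\tau c}\le K,\qquad\sum_\tau h_\tau y_\tau=1,\qquad v(x_\tau)/h_\tau+y_\tau V\ge\mu.$$
Moreover, $x_\tau$ is integral unless $h_\tau\ge Q$.

We round as in Shmoys and Tardos (1993). Cut each $x_\tau$, in the order of the goods, into portions of mass one. No portion meets two classes. The portions and the goods form a doubly stochastic matrix, so we can take a perfect matching in its support. Let $U_\tau$ consist of the goods matched to portions of $x_\tau$.

This preserves the class counts and leaves integral $x_\tau$ unchanged. Each matched good is worth at least as much as the next portion of the same kind. So any other kind loses at most the value of its first portion, which is at most $1\le\delta h_\tau$.

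*Step 2: few intervals.* Cut the classes into $O(1)$ intervals, called *segments*, on each of which $v$ varies by at most $\eta=\delta/(2p^3)$. Choose strictly decreasing numbers $\tilde v_g$ with $\sum_{g\le s}|\tilde v_g-v_g|\le\delta/2$.

Let $\mathcal P$ be the polytope of fractional partitions $(x_\tau)$ of $[s]$ with $x_\tau(I)=|U_\tau\cap I|$ for every kind $\tau$ and segment $I$. It is a product of integral transportation polytopes, one per segment. Number the kinds $1,\dots,p$, add the $p$ equations $\tilde v(x_\tau)=\tilde v(U_\tau)$, and take a vertex $x$ of the resulting polytope that maximizes
$$\sum_{\tau,g}\tau\,\tilde v_g^{\,2}\,x_{\tau g}.$$

By complementary slackness, there are numbers $\lambda_\tau$ and $\nu_{\tau I}$ such that, for $g\in I$, we have $x_{\tau g}>0$ only if $\tau$ maximizes
$$\tau\tilde v_g^{\,2}-\lambda_\tau\tilde v_g-\nu_{\tau I}.$$
These quadratics in $\tilde v_g$ have different leading coefficients, so any two agree in at most two points. Hence each segment consists of at most $p^2$ goods that may be split between kinds, and at most $p^2$ intervals that each belong entirely to one kind.

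Since $x$ is a vertex, it lies in a face of $\mathcal P$ of dimension at most $p$. It is therefore integral on all but at most $p$ segments. In each of those, every kind holds an integral total amount of the split goods. Reassign these goods integrally, keeping those totals.

Each kind loses at most $p\cdot p^2\eta=\delta/2$ in this reassignment, and at most $\delta/2$ from the difference between $\tilde v$ and $v$. The new sets $U_\tau$ have the same class counts, consist of $O(1)$ intervals, and satisfy
$$v(U_\tau)/h_\tau+y_\tau V\ge\mu-2\delta.$$

*Step 3: rates.* Lower each $y_\tau$ to the least nonnegative number that satisfies the last inequality. Then $y_\tau V\le\mu\le\delta K$. Now replace $y_\tau$ by the largest element of $Y$ not exceeding $(1-2\theta)y_\tau$. If that element is positive, the loss is at most $3\theta\cdot\delta K=3\delta$. If it is zero, the loss is at most $2e^{-K}V\le\delta$. ∎

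Fix such a template for every agent. By Lemma 3.1, each $U_\tau$ splits into $h_\tau$ *standard bundles* $B$ with count vector $a_\tau$ and
$$v_i(B)+y_\tau V_i\ge\mu_i-6\delta.\tag{3}$$
Agent $i$ thus has $n$ standard bundles. They partition $[s_i]$, and each has at most $K$ goods.

### 4.2 The Reference Group

Let $C=\max_{k\le d+1}C_k$, with $C_k$ as in Lemma 3.4. Define the scales
$$R_0=K^{10},\qquad R_{j+1}=R_j^{6(4C+3)}\quad(0\le j\le2f+1).$$
All of them are $K^{O(1)}$. Only finitely many bounds of the form $K^{O(1)}$ occur below. We fix $\alpha$ to be the reciprocal of an integer, small enough that each of these bounds is at most $n^{1/4}$.

**The pool.** Call agent $i$ *rich* if $V_i\ge R_{f+1}$, and *poor* otherwise. Let $n'=\lfloor\theta n/3\rfloor$.

- *Case A: at least $2n'$ agents are rich.* The *pool* consists of the $n'$ rich agents with the largest $s_i$. The *allowed indices* are $0,\dots,f$. Set $\phi=\theta^2/4$.
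- *Case B: fewer than $2n'$ agents are rich.* The pool consists of the $n'$ poor agents with the largest $s_i$. The allowed indices are $f+1,\dots,2f+1$. Set $\phi=1-2\theta$.

Let $s^*$ be the smallest $s_i$ in the pool. Set $\phi_i=1-\theta$ for poor agents in Case B, and $\phi_i=\theta$ otherwise. Then
$$\frac1n\sum_{i:\,s_i\le s^*}\phi_i\ge\phi.\tag{4}$$
Indeed, the sum includes at least $n'$ agents in Case A, and at least $(1-\theta)n$ poor agents in Case B.

A template has at most $f$ multiplicities. So for some allowed index $j$, at least $n'/(f+1)$ pool agents have no multiplicity in $(R_j,R_{j+1}]$. Call these agents *candidates*, and set
$$R=R_j,\qquad D=R^{4C+1},\qquad W=RD,\qquad S=RW.$$
Note that $R_{j+1}=S^6$. Each kind of a candidate is either *rare*, with $h_\tau\le R$, or *common*, with $h_\tau>S^6$. In Case A every candidate has $V_i\ge S^6$. In Case B every poor agent has $V_i\le R$.

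**Tight positions.** For $0\le t\le m$, define
$$\rho_i(t)=t-\max\{e_{ic}:e_{ic}\le t\},\qquad\sigma(t)=\frac1n\sum_{i\in N}\rho_i(t).$$
Position $t$ is *tight* if $\sigma(t)<S$. At a tight position, at least half of the agents have $\rho_i(t)<2S$. Each agent satisfies this inequality at no more than $2(d+1)S$ positions. So there are at most $4(d+1)S$ tight positions.

Let $Z$ be the set of positions that lie in $[t-S^3,t]$ for some tight $t$. Then $0\in Z$ and $|Z|\le S^5$.

Agent $i$ is *typical* if $\rho_i(t)\le S^3$ at every tight $t$. By Markov's inequality and a union bound, at most $4(d+1)n/S$ agents are not typical. Hence at least half of the candidates are typical.

**Signatures.** The *signature* of a candidate $i$ records:

- her number of kinds, all vectors $a_\tau$ and rates $y_\tau$, which kinds are rare, and the multiplicities of the rare kinds;
- for each $c$, whether $e_{ic}\in Z$, and if so the value of $e_{ic}$;
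- the set $U_\tau\cap C_{ic}\cap Z$ for each rare kind $\tau$ and each class $c$.

Each set in the last item is the intersection of $Z$ with a union of at most $f$ intervals. So there are only $K^{O(1)}$ signatures, and there is a group $G$ of at least $\sqrt n$ typical candidates with the same signature.

Fix a *reference agent* $o\in G$. From now on, $h_\tau$ denotes her multiplicities. Her boundaries $z_c=e_{oc}$ that lie in $Z$ are the *anchors*. For each anchor, $e_{ic}=z_c$ for all $i\in G$. Put $b_{\tau c}=a_{\tau1}+\dots+a_{\tau c}$. Then
$$\sum_\tau h_\tau b_{\tau c}=z_c.\tag{5}$$

### 4.3 The Requests

A *request* of agent $i$ is a vector $x_i\in\mathbb R^m_{\ge0}$. It consists of some whole goods, possibly repeated, and a rate $y$, which stands for an amount $y$ of every good in $(s_i,m]$.

Create $n$ *slots*, $h_\tau$ of each kind $\tau$. Let $r\le fR$ be the number of slots of rare kinds. For each common kind, put $W_\tau=\lfloor Wh_\tau/n\rfloor$. Set aside $r+\sum_\tau W_\tau$ *reserved* agents from $G$. Their number lies between $W-f$ and $W+fR$.

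All other agents are *main* agents. Give each of them a slot of a common kind, leaving exactly $W_\tau$ slots of each common kind empty. The slot of a main agent serves only for counting.

**Main agents.** Consider the following random choice for a main agent $i$.

She draws one of her own standard bundles $B$ uniformly and requests it, together with its rate $y$. There is one exception: a poor agent in Case B requests rate $0$, and her choice is called *void* if $yV_i>\delta$. She has at most $V_i/\delta\le R/\delta$ such bundles, so the expected total number of void choices is at most $R/\delta$.

She also marks at most one good of $B$, each good being marked with probability $\theta$. This is possible because $|B|\le K$. The marked good will be replaced by the last good of its class. If the marked good is $g\in C_{ic}$, let $\chi_i(t)=1$ for $g\le t<e_{ic}$. In all other cases, let $\chi_i(t)=0$.

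**Claim 4.4.** *Each main agent requests at most $1/n$ of any good in expectation. Together they request at most $1-\phi$ of any good after $s^*$ in expectation. Moreover, for every $t$,*
$$\mathbb E\sum_{i\text{ main}}\big(x_i([t])-\chi_i(t)\big)\le t-\theta\sigma(t)-\phi(t-s^*)^+.$$

*Proof.* Agent $i$ requests each large good with probability $1/n$. Her expected rate is at most $(1-\theta-\phi_i)/n$. Together with (4), this gives the first two statements.

If $t<s_i$, then $\mathbb E\chi_i(t)=\theta\rho_i(t)/n$. If $t\ge s_i$, then $\rho_i(t)=t-s_i$. In both cases,
$$\mathbb E\big(x_i([t])-\chi_i(t)\big)\le\frac1n\big(t-\theta\rho_i(t)-\phi_i(t-s_i)^+\big).$$
The right-hand side is nonnegative for every $i\in N$. Sum it over $N$ and use (4). ∎

We fix the choices by Lemma 3.3. Concatenate copies of $[m+1]$, and let each option place:

- a token on each good of $B$, in the first copy;
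- a token on the marked good, in the second copy;
- a token on the last good of the marked good's class, in the third copy;
- a token in the fourth copy, if the option is void;
- a token on $s_i+1$, in a separate copy that belongs to the requested rate.

The error on every interval is $O(K\log^2n)\le K^2$. We now *dismiss* some main agents, in four rounds.

1. Dismiss the agents with void choices. There are at most $R/\delta+K^2$.

2. For each positive $y\in Y$, dismiss the $K^2$ agents with the smallest $s_i$ among those who request rate $y$, or all of them if there are fewer. For every $t$, the number of remaining agents with rate $y$ and $s_i<t$ is now at most its original expectation. Hence, *for every good, the amount requested through rates is at most its original expectation.*

3. Let $X$ be the set of goods that lie in $(z,z+R^2]$ for some anchor $z$. The remaining agents request at most $(d+1)(R^2+K^2)$ in $X$. Dismiss those with $x_i(X)\ge1$. The others request no whole good in $X$. Set their requests on $X$ to zero, which costs each of them at most $\delta$.

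At most $R^3$ agents have been dismissed so far. For each remaining main agent $i$, let $\tau(i)$ be the kind of her slot. Define a vector $w_i$, with one coordinate per anchor, by
$$w_{ic}=\lfloor x_i([z_c])\rfloor-b_{\tau(i)c}\ \ge\ -K.$$
There are at most $n-W+f$ main agents, and $z_c\le2nK$. Summing over the remaining ones gives
$$\sum_ix_i([z_c])\le(1-W/n)z_c+2fK+K^2.$$
By (5) and the definition of $W_\tau$,
$$\sum_ib_{\tau(i)c}\ge(1-W/n)z_c-rK-R^3K.$$
Thus $\sum_iw_{ic}\le R^4$ for every anchor.

4. Apply Lemma 3.4 with $\Delta=R^4$, and dismiss the agents whose vectors are deleted.

In total at most $R^3+R^{4C}\le D$ agents are dismissed, and they give up their slots. The other main agents are *retained*. For every anchor, they satisfy
$$\sum_{i\text{ retained}}\lfloor x_i([z_c])\rfloor\le\sum_{i\text{ retained}}b_{\tau(i)c}.\tag{6}$$

**Dismissed agents.** Let $\mathcal B$ be the family of standard bundles of $o$ that avoid $Z$ and whose kind has $h_\tau\ge n/K^2$. Such kinds are common. At most $|Z|+fn/K^2$ standard bundles of $o$ lie outside $\mathcal B$.

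A dismissed agent $i$ makes a new request, with rate $0$. It consists of her favorite bundle in $\mathcal B$ and $2K$ copies of the first good of $(s_o,m]\setminus Z$, if there is one. Since $m\le2nK$, its value is at least
$$\frac{v_i([s_o])-K|Z|-fn/K}{n}+\frac{v_i((s_o,m])-|Z|}{n}\ \ge\ \mu_i-\delta.$$
She takes an empty slot of the kind of her chosen bundle. One is available, because $W_\tau\ge\lfloor W/K^2\rfloor\ge D$.

**Reserved agents.** The reserved agents fill the remaining slots, one each.

An agent in a slot of a common kind $\tau$ requests one of her own standard bundles of that kind that avoids $Z$. One exists, since she has more than $S^6>|Z|$ of them. In Case A she requests rate $y_\tau$. In Case B she requests rate $0$, which costs her $y_\tau V_i\le R/S^6\le\delta$.

Now consider the $h_\tau$ agents in the slots of a rare kind $\tau$. By the signature, each of them has a bijection from the set $U_\tau$ of $o$ to her own set $U_\tau$ that preserves class indices, fixes the goods in $Z$, and maps the other goods outside $Z$. Let her value the former set through this bijection, and divide it among these agents by Lemma 3.1. Each agent requests the image of her part, with rate $y_\tau$. This is worth at least $\mu_i-6\delta$ to her.

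Call the dismissed and reserved agents *special*, and set $\chi_i=0$ for them.

**Claim 4.5.** *The requests of the special agents have the following properties.*

*(i) An agent in a slot of kind $\tau$ has $x_i([z_c])=b_{\tau c}$ for every anchor $z_c$.*

*(ii) They contain at most $9WK$ whole goods in total.*

*(iii) Only agents in slots of rare kinds request whole goods in $Z$. They request at most $rK$ such goods, and none twice.*

*(iv) Only members of $G$ request positive rates, and these rates sum to at most $\phi$.*

*Proof.* Properties (i) and (iii) hold by construction. For (ii), there are at most $3W$ special agents, and each requests at most $3K$ whole goods. For (iv) in Case A, each rate is at most $K/V_i\le K/S^6$, and $3WK/S^6\le\theta^2/4$. In Case B only rare kinds contribute, and $\sum_\tau h_\tau y_\tau\le1-2\theta$. ∎

### 4.4 The Analysis

Let $z(t)$ be the largest anchor not exceeding $t$. For every agent, define
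$$F_i(t)=\lfloor x_i([z(t)])\rfloor+\lfloor x_i((z(t),t])\rfloor-\chi_i(t).\tag{7}$$
The sum of the first two terms is nondecreasing in $t$. It equals $x_i([t])$ for $t\le s_i$, and it always exceeds $x_i([t])-2$. Subtracting $\chi_i$ moves the marked good to the end of its class, so $F_i$ is nondecreasing as well.

**Lemma 4.6.** *For every $t$ we have $\sum_iF_i(t)\le t$.*

*Proof.* Suppose first that $t$ is not tight. For a main agent, the number of whole goods in $[t]$ minus $\chi_i(t)$ is nonnegative. The sum of this quantity over all main agents exceeds its expectation by at most $3K^2$. By round 2 and Claim 4.4, the retained agents therefore contribute at most
$$t-\theta S-\phi(t-s^*)^++3K^2.$$
Members of $G$ have $s_i\ge s^*$. So by Claim 4.5, the special agents contribute at most $9WK+\phi(t-s^*)^+$. Since $\theta S\ge K^9W$, the total is at most $t$.

Now let $t$ be tight, and write $z=z(t)$. Since $o$ is typical, her last boundary up to $t$ lies in $[t-S^3,t]$. It is therefore an anchor, so it equals $z$, and $(z,t]\subseteq Z$.

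Every slot is occupied exactly once. Hence (5), (6) and Claim 4.5(i) give $\sum_i\lfloor x_i([z])\rfloor\le z$. It remains to show that
$$\sum_ix_i((z,t])\le t-z.\tag{8}$$
Recall that the retained agents request nothing in $(z,z+R^2]$. We distinguish two cases.

*Every $i\in G$ has $s_i\ge t$.* In $(z,t]$, the special agents then request only whole goods, at most $rK$ of them and none twice. This proves (8) if $t\le z+R^2$. Otherwise the left-hand side of (8) is at most
$$rK+(t-z-R^2)+K^2\le t-z.$$

*Some $i\in G$ has $s_i<t$.* She is typical, so $s_i\in Z$. By the signature, all members of $G$ have the same last boundary. Thus $z=s_o\ge s^*$. The special agents request no whole goods in $(z,t]$, so their total there is at most $\phi(t-z)$. This proves (8) if $t\le z+R^2$. Otherwise, by Claim 4.4 and round 2, the left-hand side of (8) is at most
$$\phi(t-z)+(1-\phi)(t-z-R^2)+K^2.$$
This is at most $t-z$, because $(1-\phi)R^2\ge2\theta R^2\ge K^2$. ∎

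*Proof of Theorem 4.1.* By Lemmas 4.6 and 3.2, we obtain an allocation with
$$v_i(A_i)\ge\sum_t(v_{it}-v_{i,t+1})F_i(t).$$

Every request is worth at least $\mu_i-8\delta$. For special agents we checked this above. A retained agent starts from (3), loses at most $\delta$ if her rate was replaced by $0$, and loses at most $\delta$ on $X$.

The floors in (7) matter only for $t>s_i$, so they cost at most $2v_{i,s_i+1}\le2\delta$. Moving the marked good within its class costs at most $\delta$. Hence $v_i(A_i)\ge\mu_i-11\delta$, as required. Each step takes polynomial time for constant $\varepsilon$. ∎

> **Algorithm 1:** ADDITIVE-MMS$(\varepsilon,N,M,v)$
>
> 1. Scale and sort the valuations, merge the goods after position $nK$ if necessary, and sort again.
> 2. Compute a best template and the standard bundles of every agent.
> 3. Find the group $G$, the reference agent and the anchors. Set aside the reserved agents.
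> 4. Choose the requests of the main agents by Lemma 3.3, and run the four rounds of dismissals.
> 5. Compute the requests of the dismissed and reserved agents.
> 6. Apply Lemma 3.2 to the functions (7), and convert the result to an allocation of the original goods.

**Remark 1.** To recover the existence of $(1-\varepsilon)$-approximate allocations for large $n$, cap every value $v_{ig}$ at $\mu_i$. This does not change the shares. By (1), the maximum in Theorem 4.1 is then at most $\mu_i$ once $n^\alpha\ge2$.

## 5 A Constant Loss with Polynomially Many Goods

**Theorem 5.1.** *For every integer $L\ge1$ there is a constant $c_L>0$ with the following property. For all sufficiently large $n$, there is an additive instance with $n$ agents and $O(n^{1+1/L})$ goods in which every allocation has*
$$v_i(A_i)<\mu_i-c_L\,v_i^{\max}\qquad\text{for some } i.$$
*The instance has two distinct valuations and $O(1)$ types of goods.*

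Notation in this section is independent of Section 4, and constants in $O(\cdot)$ depend only on $L$.

**Construction Outline:** There are two groups of agents, and someone must take a damaged good. She can make up for it only by collecting about $K$ goods that her group values slightly above their common weight. The other group needed those goods to form $K$ bundles of its own. So the first group must take about $K$ further penalized bundles, and it needs about $K^2$ goods to make up for them. After $L$ steps, the first group must take more bundles than it has members.

**Lemma 5.2.** *For every $r\ge2$ there is an integer $r\times r$ matrix $w$ such that a nonempty multiset of fewer than $2r$ cells has sum zero if and only if it is one row or one column.*

*Proof.* Let $\mathcal W$ be the rational space of matrices whose rows and columns all sum to zero. A multiset has sum zero for every matrix in $\mathcal W$ exactly when its multiplicities have the form $a_x+b_y$. Normalizing so that $\min_yb_y=0$ makes all $a_x$ and $b_y$ nonnegative integers. Such a multiset is a sum of rows and columns, and the size bound leaves room for only one.

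Each of the finitely many other multisets has sum zero only on a proper subspace of $\mathcal W$. Choose $w\in\mathcal W$ outside these subspaces and clear denominators. ∎

*Proof of Theorem 5.1.* **Parameters.** Choose $2L$ distinct primes $Q_{k,\ell}$, for $k\in\{1,2\}$ and $0\le\ell<L$. Let $r$ be $8L$ times their product, and take $w$ from Lemma 5.2. Choose distinct primes $P_1,\dots,P_L$ larger than $2r\max|w_{xy}|$. Let $q$ be the product of all $3L$ primes, and set
$$\theta_0=\frac1{4rq},\qquad\theta_{\ell+1}=\frac{\theta_\ell}{16r}.$$

Let $K$ be the largest multiple of $r$ with $1+K+\dots+K^L\le n$. Then $K^L=(1-o(1))n$. Finally, put $T=(8r+1)(K+r+1)$.

**Goods.** Every good has a *weight*. Below, $\{\cdot\}$ denotes the fractional part.

- There is one *damaged good*, of level $0$ and weight $8r$.
- For $k\in\{1,2\}$ and $0\le\ell<L$, there are $K^{\ell+1}$ *$(k,\ell)$-bonus goods*, of level $\ell$ and weight $8r+1/Q_{k,\ell}$.
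- For $1\le\ell\le L$ and each cell $(x,y)\in[r]^2$, there are $K^\ell/r$ *cell goods*, of level $\ell$ and weight
$$8r+\left\{\frac{w_{xy}}{P_\ell}-\frac{\mathbf 1[x=1]}{Q_{1,\ell-1}}-\frac{\mathbf 1[y=1]}{Q_{2,\ell-1}}\right\}.$$
- *Fillers* of weight $1$ bring the total weight to $nT$. The proof of Claim 5.3 shows that this is possible.

All weights are multiples of $1/q$, and there are at most $nT=O(n^{1+1/L})$ goods.

A *row* of level $\ell$ consists of one level-$\ell$ good for each cell with a fixed $x$. A *column* is defined likewise, with $y$ fixed. Every $Q_{k,\ell}$ divides $r$. So modulo $1$, a row weighs $-1/Q_{2,\ell-1}$ and a column weighs $-1/Q_{1,\ell-1}$.

**Valuations.** Split the agents into groups 1 and 2, each of size at most $\lceil n/2\rceil$. A good is worth its weight, with the following adjustments.

- The damaged good carries a penalty of $(2r-1)\theta_0$ for everyone.
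- A $(k,\ell)$-bonus good carries a bonus of $(2r-1)\theta_\ell/K$ for group $k$ only.
- For group 1, a cell good of level $\ell$ carries a penalty of $\theta_\ell$ if $y=1$, and $2\theta_\ell$ otherwise.
- For group 2, it carries a penalty of $\theta_\ell$ if $x=1$, and $2\theta_\ell$ otherwise.

All values are positive and at most $8r+2$. Every row has penalty $(2r-1)\theta_\ell$ for group 1, and so does every column for group 2. Every row other than the first has penalty $2r\theta_\ell$ for group 2. The description is symmetric under exchanging the groups and transposing the cells.

**Claim 5.3.** *Every agent has $\mu_i\ge T-(2r-1)\theta_L$.*

*Proof.* By symmetry, consider group 1. Form one bundle from the damaged good and the $K$ $(1,0)$-bonus goods. For each $1\le\ell\le L$, form $K^\ell$ bundles. Each consists of a row of level $\ell$, one $(2,\ell-1)$-bonus good and, if $\ell<L$, exactly $K$ $(1,\ell)$-bonus goods.

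These bundles use all goods other than fillers. Each has integral weight at most $T$. Add empty bundles until there are $n$, and fill every bundle to weight $T$ with fillers. Bonuses and penalties cancel, except in the bundles of level $L$, which are worth $T-(2r-1)\theta_L$. ∎

Suppose, for a contradiction, that some allocation gives every agent at least $T-(2r-\frac12)\theta_L$. From now on, bonuses and penalties of a bundle are those of its owner.

For large $n$, a bundle of weight at most $T$ contains at most $T/(8r)\le(1+\frac1{4r})K$ bonus goods. Hence, for every $\ell$,
$$\text{its total bonus from levels }\ge\ell\text{ is less than }(2r-\tfrac12)\theta_\ell.\tag{9}$$

A bundle of weight less than $T$ weighs at most $T-1/q=T-4r\theta_0$. By (9) it is worth less than $T-2r\theta_0$, which is too little. Since the total weight is $nT$, every bundle weighs exactly $T$. Therefore every bundle satisfies
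$$\text{total penalty}\ \le\ \text{total bonus}+(2r-\tfrac12)\theta_L.\tag{10}$$
In particular, each total penalty is at most $4r\theta_0$, so each bundle contains $O(1)$ cell goods.

Call a bundle *$\ell$-regular* if its bonus from levels below $\ell$ is at most $\theta_\ell/8$. All bundles are $0$-regular. For $\ell\ge1$, the bonuses of all goods of levels below $\ell$ sum to $O(K^{\ell-1})$. So only $O(K^{\ell-1})$ bundles fail to be $\ell$-regular.

**Claim 5.4.** *Let $B$ be an $\ell$-regular bundle.*

*(i) Its penalty from level $\ell$ is less than $2r\theta_\ell$.*

*(ii) If $\ell<L$, this penalty equals $(2r-1)\theta_\ell$, and the owner is in group 1, then $B$ contains at least $(1-1/r)K$ $(1,\ell)$-bonus goods.*

*(iii) If $\ell\ge1$ and $B$ contains cell goods of level $\ell$, they form one row or one column. If they form a column, then $B$ contains a $(1,\ell-1)$-bonus good.*

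*Proof.* Let $\pi$ and $\beta$ be the penalty and the bonus of $B$ from level $\ell$. If $\ell=L$, then (10) gives $\pi\le\theta_L/8+(2r-\frac12)\theta_L<2r\theta_L$. If $\ell<L$, then (9) and (10) give
$$\pi\le\beta+\theta_\ell/8+2r\theta_{\ell+1}+2r\theta_L\le\beta+\tfrac38\theta_\ell.$$
Together with (9), this proves (i). If $\pi=(2r-1)\theta_\ell$, it also gives $\beta\ge(1-1/r)(2r-1)\theta_\ell$, which proves (ii).

For (iii), the weight of $B$ is an integer. Modulo $1$, it is a sum of fractions with distinct prime denominators, so each prime divides its own numerator.

The numerator of $P_\ell$ is the sum of $w_{xy}$ over the level-$\ell$ cell goods of $B$. By (i) there are fewer than $2r$ of these goods. The sum is therefore smaller than $P_\ell$ in absolute value, so it is zero. By Lemma 5.2, the goods form a row or a column.

For a column, the numerator of $Q_{1,\ell-1}$ is the number of $(1,\ell-1)$-bonus goods in $B$, minus one. That number of goods cannot be zero. ∎

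By symmetry, assume that the damaged good goes to group 1. Set $u_0=1$, counting the bundle that contains it. For $\ell\ge1$, let $u_\ell$ count the $\ell$-regular bundles of group 1 that contain a row of level $\ell$. Note that $u_\ell\le K^\ell$.

Fix $1\le\ell\le L$. There are $rK^\ell$ cell goods of level $\ell$, and all but $O(K^{\ell-1})$ of them lie in $\ell$-regular bundles. By Claim 5.4(iii), at least $K^\ell-O(K^{\ell-1})$ such bundles contain a row or a column of this level. We bound those that $u_\ell$ does not count.

- *Columns.* Each bundle with a column contains a $(1,\ell-1)$-bonus good. There are $K^\ell$ such goods. By Claim 5.4(ii), the bundles counted by $u_{\ell-1}$ hold at least $(1-1/r)Ku_{\ell-1}$ of them. So there are at most $u_{\ell-1}+K^\ell-(1-1/r)Ku_{\ell-1}$ columns.
- *Rows held by group 2.* By Claim 5.4(i), these are all first rows. So there are at most $K^\ell/r$.

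It follows that
$$u_\ell\ge(1-1/r)Ku_{\ell-1}-K^\ell/r-O(K^{\ell-1}),$$
and hence
$$\frac{u_\ell}{K^\ell}\ge\frac{u_{\ell-1}}{K^{\ell-1}}-\frac2r-O(1/K).$$

Since $r\ge8L$, we obtain $u_L\ge(\frac34-o(1))K^L=(\frac34-o(1))n$. But group 1 has at most $\lceil n/2\rceil$ members, a contradiction.

So in every allocation some agent receives less than $T-(2r-\frac12)\theta_L$. By Claim 5.3, she is more than $\theta_L/2$ below her share. The theorem follows with $c_L=\theta_L/(16r+4)$. ∎

**Corollary 5.5.** *For any function $m(n)\ge1$, we have $c(n,m(n))\to0$ if and only if $m(n)\le n^{1+o(1)}$. Moreover, there is an absolute constant $c_0>0$ such that $c_0\le\sup_mc(n,m)\le1$ for every $n\ge3$.*

*Proof.* If $m\le n^{1+\alpha}$, then $v_i(M)/n^{1+\alpha}\le v_i^{\max}$. So Theorem 4.1 gives the "if" direction. Conversely, suppose that $m(n)\ge n^{1+\alpha}$ for some $\alpha>0$ and infinitely many $n$. Theorem 5.1 with $L>1/\alpha$ gives $c(n,m(n))\ge c_L$ infinitely often.

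For the last statement, use Theorem 5.1 with $L=1$ for large $n$. Each of the finitely many remaining $n\ge3$ has an instance with no maximin share allocation (Kurokawa et al., 2018), and hence a positive gap. ∎

## 6 Conclusions

A large number of agents makes the worst-case additive loss negligible exactly when the number of goods per agent is subpolynomial. The quantitative picture remains open. Our results show that $\limsup_nc(n,n^{1+\alpha})$ is positive for every $\alpha>0$ and tends to zero with $\alpha$, but they do not determine the rate. It would also be interesting to find the value of $\limsup_n\sup_mc(n,m)$, and to decide whether chores have the same threshold.
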